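# Acyclic Orientations of Constant Out-Degree Need Almost Linear Volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latypov, Maus, Pai and Uitto [PODC 2024] color sparse graphs with the help of a local computation algorithm (LCA) that finds an acyclic orientation of small out-degree on *most* of the graph. They expect that orienting all of it takes a linear number of queries. Such an orientation has to meet two requirements, and the lower bounds we know of exploit only the bound on the out-degree. We ask what acyclicity costs by itself: the input comes with an orientation of out-degree 2, and the task is to find an acyclic one of out-degree at most $\beta$.

We prove that for all constants $\beta$ and $\varepsilon>0$ there is a constant $\Delta$ for which this task needs $n^{1-\varepsilon}$ queries in the randomized VOLUME model, on $n$-node graphs of arboricity 2 and maximum degree $\Delta$. For general randomized LCAs, which may query any identifier in a range of size $U\ge n$, the lower bound is $\min\{n,\sqrt U\}^{1-\varepsilon}$. For $\beta\ge18$ and with the orientation given, both bounds are tight up to the $\varepsilon$. It also follows that an LCA with $q\le n^{1/3}$ queries, $q$ large, must leave a $q^{-1-\varepsilon}$ fraction of the nodes of some such graph without a layer in a partial $\beta$-partition.

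## 1 Introduction

We study how much of a sparse graph has to be read in order to decide the direction of one edge in an acyclic orientation. A *local computation algorithm* (LCA) [RTVX11] receives a request, such as an edge, and answers it after a few queries to the input graph. It keeps no memory between requests, yet its answers must fit together into one solution. In the VOLUME model [RS20], the explored region must also stay connected.

**Arboricity and $\beta$-partitions.** The arboricity $\alpha$ of a graph is the least number of forests that cover its edges. A *$\beta$-partition* places the nodes in layers so that no node has more than $\beta$ neighbors in its own layer or above. Directing the edges upwards gives an acyclic orientation of out-degree at most $\beta$, along which the graph can be colored greedily [BE10].

Latypov, Maus, Pai and Uitto [LMPU24] base their parallel coloring algorithms on a coin dropping game. For constant $\alpha$ and $\beta>2\alpha$, the game spends $q$ queries per node and finds a layer for all but a $q^{-\Omega(1)}$ fraction of the nodes. They settle for a partial solution because, following a remark in [CNR23], they expect a complete acyclic orientation to need linearly many queries.

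There is evidence for this, since a small out-degree alone can be hard to obtain [BGR21, MRS24]. However, that evidence comes from forests, where every orientation is acyclic. It says nothing about the property that distinguishes a $\beta$-partition from an arbitrary orientation. This leads to our question.

> *If an orientation of small out-degree is given for free, how many queries does it take to find an acyclic one?*

We call a graph *$d$-oriented* if it comes with an orientation of out-degree at most $d$. Identifiers are taken from $[U]=\{1,\dots,U\}$, and a query returns the adjacency list of one node.

**Contribution 1: An almost linear lower bound.** Our main result is that acyclicity alone forces a VOLUME algorithm to make almost linearly many queries. This holds with shared randomness, on graphs of constant degree, and for any constant bound on the new out-degree.

**Theorem 1.1 (Lower bound).** *For every integer $\beta\ge1$ and every $\varepsilon\in(0,1)$ there is a constant $\Delta$ such that the following holds for all large $n$ and all $U\ge n$. Suppose that a randomized LCA computes, with probability at least $1/2$, an acyclic orientation of out-degree at most $\beta$ on every 2-oriented $n$-node graph of arboricity at most 2 and maximum degree at most $\Delta$. Then its query complexity exceeds*

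- *$n^{1-\varepsilon}$ if it is a VOLUME algorithm, and*
- *$\min\{n,\sqrt U\}^{1-\varepsilon}$ in general.*

An algorithm may ignore the given orientation, so the theorem also applies to unoriented inputs. Up to the $\varepsilon$, it confirms the expectation of [LMPU24] for connected exploration, which is what the coin dropping game uses. It confirms it for all LCAs when $U\ge n^2$.

**Contribution 2: A limit for partial partitions.** The same graphs show that the fraction of nodes without a layer cannot decay faster than polynomially in $q$. Hence the guarantee of [LMPU24, Lemma 4.7] has the right form.

**Corollary 1.2.** *For every integer $\beta\ge1$ and every $\varepsilon\in(0,1)$ there is a constant $\Delta$ such that the following holds for all large $q$ and all $U\ge n\ge q^3$. Suppose that a randomized LCA with $q$ queries computes a partial $\beta$-partition with probability at least $1/2$ on every 2-oriented $n$-node graph of arboricity at most 2 and maximum degree at most $\Delta$. Then on one of these graphs it leaves at least $n/q^{1+\varepsilon}$ nodes without a layer in expectation.*

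**Contribution 3: A matching upper bound.** The term $\sqrt U$ in Theorem 1.1 is necessary. We observe that layers can be read off from a variant of PageRank, to which known estimators apply.

**Theorem 1.3 (Upper bound).** *On $d$-oriented $n$-node graphs, a randomized LCA with $O(\sqrt{U\log n})$ queries computes a $9d$-partition with $O(\log n)$ layers with probability at least $1-1/n$.*

Reading a whole component takes at most $n$ queries. Thus, for $\beta\ge18$ and 2-oriented inputs, both bounds of Theorem 1.1 are tight up to the $\varepsilon$.

**The parameters.** Arboricity 2 is the smallest for which Theorem 1.1 can hold, because on a forest the given orientation is already acyclic. Our degree bound $\Delta$ is doubly exponential in $\varepsilon^{-1}\log(2\beta)$, and we do not obtain $\Omega(n)$ for any fixed degree. Theorem 1.3 uses the given orientation, and we claim no upper bound without it.

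### 1.1 Related Work

The closest work is by Mitrović, Rubinfeld and Singhal [MRS24]. They show that a randomized LCA needs $\Omega(\sqrt n/r)$ queries to orient a forest with out-degree $r$. Their forests have nodes of degree $\Theta(\sqrt n)$, and for forests of bounded degree they give a sublinear algorithm. A later paper, *Improved local computation of edge orientation*, is cited in [HW26]; we know it only by its title.

Brandt, Grunau and Rozhoň [BGR21] show that deterministic VOLUME algorithms need $\Omega(n)$ queries to color bounded-degree trees with a constant number of colors. An orientation of constant out-degree yields such a coloring in $O(\log^* n)$ distributed rounds [BE10]. Their theorem therefore gives an $n^{1-o(1)}$ bound for deterministic VOLUME orientation. Neither of these two lower bounds covers randomized algorithms on graphs of bounded degree, and both vanish once an orientation is given.

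Local simulations of peeling are used to test and estimate arboricity [ELR18, EMR22, DGP25] and to compute layers in massively parallel models [GG25, MPS26]. Lower bounds for testing whether a digraph is acyclic [BR02, Yos26, CPW26] also hide cycles. Our task is different: the algorithm knows that cycles exist, need not find one, and may reverse many arcs at every node to destroy them.

The estimator behind Theorem 1.3 is not ours. It is the bidirectional method of Lofgren, Banerjee and Goel [LBG16], which uses the backward push of Andersen et al. [ABC+07]. Wang, Wei, Wen and Yang [WWWY24] showed that it estimates PageRank with $O(\sqrt n)$ queries when out-degrees are bounded. Our lower bound borrows the shift-register layout of butterfly networks, and Lemma 4.3 is a standard kind of direct-sum argument.

### 1.2 Outline

Section 2 explains the construction informally, and Section 3 fixes the model. Section 4 builds a cycle that is hard to traverse in either direction. Section 5 turns it into a hard input and proves Theorem 1.1 and Corollary 1.2. Section 6 proves Theorem 1.3.

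## 2 The Lower Bound: High Level Challenges and Techniques

### 2.1 Where should one cut?

To destroy a directed cycle, the algorithm only has to reverse one of its arcs. We make this difficult by placing each arc of the cycle in a group of $16\beta$ similar arcs with the same head. At most one sixteenth of the group can be reversed, so the algorithm has to guess which arc matters. Three obstacles arise.

- *Looking backwards.* The algorithm can inspect the tails of the arcs. They must look alike for a long time, but copying everything behind an arc $16\beta$ times, at every arc, makes the graph too large.
- *Looking forwards.* The algorithm can follow the given orientation and check whether it returns to its starting point.
- *Guessing.* Reversing one sixteenth of the arcs at random almost surely destroys any single long cycle.

### 2.2 Our solution

We start from a graph $H$ that consists of one directed cycle with trees attached. The cycle is divided into *stretches* of length $W=\Theta(\log M)$, where $M$ is a small power of $n$. The trees make it expensive to walk backwards through one stretch, or forwards through many.

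We then replace every node of $H$ by many nodes, one for each content of a *queue* of letters from an alphabet of size $16\beta$. Each arc deletes the first letter of the queue, which creates the groups of $16\beta$ arcs. At the end of each stretch, a secret word of length $W$ is appended. Its letters reach the front one full stretch later, and from there the place where they were appended is out of reach. The queue never has more than $2W$ letters, so the graph grows only by a factor of $M^{O(\log 2\beta)}$.

To defeat guessing, each stretch has $\sqrt M$ secret words. Whatever the algorithm does, an $M^{-1/4}$ fraction of all words pass through a stretch without meeting a reversed arc, and some secret word will be among them. We can then walk backwards along unreversed arcs forever, so a directed cycle remains.

### 2.3 Keeping the graph small

Suppose that walking backwards through a stretch should cost $q$ queries. Then the stretch must carry about $q$ nodes. Walking forwards should also cost $q$ queries, so we need about $q$ false branches, and these must resemble real stretches. Full copies would give $n\approx q^2$.

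Instead, we design a stretch that can be cut down to any smaller scale, so that noticing the cut costs nearly as much as reading what is left. The false branches are nested. A few of them are accurate and large, and most are crude and small. Every scale contributes about $qM$ nodes, which gives $n=q^{1+O(\varepsilon)}$.

## 3 Model and Definitions

### 3.1 The LCA and VOLUME models

Graphs are simple. The edges of the input, with their given directions, are called *arcs*. The nodes have distinct identifiers from $[U]$, where $U\ge n$.

A *query* names an identifier. The answer either says that no node has this identifier, or lists the in-neighbors and the out-neighbors of the node, sorted by identifier. Such a query subsumes a degree, neighbor or pair query. On graphs of constant degree it can be replaced by $O(1)$ degree and neighbor queries.

An LCA knows $n$, $U$ and the degree bounds, and all requests share one random string. Its *query complexity* is the largest number of queries made for one request. Computation is free. A *VOLUME algorithm* only queries identifiers that occur in the request or in earlier answers for that request.

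### 3.2 Arboricity and $\beta$-partitions

By the theorem of Nash-Williams [NW64], a graph has arboricity at most $\alpha$ if and only if every nonempty node set $S$ spans at most $\alpha(|S|-1)$ edges.

**Definition 3.1 ([LMPU24]).** A *partial $\beta$-partition* is a map $\ell:V\to\mathbb N\cup\{\infty\}$ such that each node $v$ with $\ell(v)<\infty$ has at most $\beta$ neighbors $u$ with $\ell(u)\ge\ell(v)$. It is a *$\beta$-partition* if $\ell$ is finite everywhere.

Given a $\beta$-partition, direct each edge towards the endpoint with the larger pair (layer, identifier). This orientation is acyclic and has out-degree at most $\beta$. One edge request costs two node requests.

### 3.3 Parameters

In Sections 4 and 5, $K\ge2$ is a constant integer and $j$ is a large integer. We set
$$m=2^Kj,\qquad M=2^m,\qquad b=2^{2^K},\qquad h=(2^K-1)j,\qquad W=h+m .$$
Thus $b^j=M$, $\;m/2<h<m$ and $W<2m$. Constants in $O(\cdot)$ may depend on $K$ and $\beta$.

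## 4 A Cycle That Is Hard to Traverse

This section constructs the graph $H$. Its properties are collected in Lemma 4.6.

### 4.1 The Maze Game

A *maze* is a finite rooted tree with directed edges, in which some childless nodes are marked as *exits*. Every node numbers its in-arcs and, separately, its out-arcs. These *port numberings* are independent and uniformly random.

An *explorer* is a randomized procedure that knows the maze but not the port numbers. It begins by visiting the root. In each step it chooses a port of a visited node and visits the other endpoint. It learns the in-degree and out-degree of that node and the port through which it arrived. It may give up at any time, even before visiting the root. The game ends when an exit is visited. The *cost* is the number of visited nodes.

**Definition 4.1.** A maze is *$\theta$-hard* if every explorer satisfies
$$\Pr[\text{an exit is visited}]\le\theta\cdot\mathbf E[\text{cost}].$$

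A single node that is both root and exit is a 1-hard maze.

A copy of a maze $X$ inside a larger directed graph is *sealed* if the following two conditions hold.

- All other arcs touch $X$ only at its root or at its exits.
- At the root, the arcs of $X$ are all in-arcs and the other arcs are all out-arcs, or vice versa.

We combine mazes with two kinds of *forks*.

- If the root of $X$ has no out-arcs, $\mathrm{In}(X)$ is a complete $b$-ary tree of depth $j$, directed towards its root, in which each of the $M$ leaves is the root of a copy of $X$.
- If the root of $X$ has no in-arcs, $\mathrm{Out}(X)$ is a complete binary tree of depth $m$, directed away from its root, in which each of the $M$ leaves is the root of a copy of $X$.

In both forks, one *special* copy keeps its exits. In the other copies the exits become ordinary leaves.

### 4.2 Game Analysis

**Lemma 4.2 (Sealed mazes).** *Let $X_1,\dots,X_k$ be node-disjoint sealed copies of $\theta$-hard mazes in a directed graph with random ports. Consider an explorer that may know everything outside these copies. Suppose that, until it has reached an exit of $X_i$, it enters $X_i$ only through the root. Then the expected number of copies in which it reaches an exit is at most $\theta$ times the expected number of nodes it visits in the copies.*

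*Proof.* Fix $i$. The ports of $X_i$ that are seen before an exit is reached are independent of all other ports. An explorer for $X_i$ alone can therefore sample the other ports itself and simulate the given explorer. Hence the probability of reaching an exit of $X_i$ is at most $\theta$ times the expected number of nodes visited in $X_i$. Sum over $i$. ∎

**Lemma 4.3 (Forks).** *If $X$ is $\theta$-hard, then $\mathrm{In}(X)$ and $\mathrm{Out}(X)$, when defined, are $(2\theta/M)$-hard.*

*Proof.* Address each copy of $X$ by the sequence of ports that leads to it. By symmetry, the address $I$ of the special copy is uniform among the $M$ addresses. It is independent of the port-numbered tree with the exit marks erased.

Say that a copy is *completed* when a node corresponding to an exit of $X$ is visited in it. Run the explorer on the tree with the marks erased, and let $Y\le M$ be the number of copies it completes. The real run agrees with this run until copy $I$ is completed. So the real run succeeds with probability $\mathbf E[Y]/M$.

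Let $Y'$ be the number of copies completed in the real run, and condition on the unmarked run. For $k\le Y$, the $k$th completion also happens in the real run unless $I$ is among the first $k-1$ completed copies. The conditional expectation of $Y'$ is therefore
$$\sum_{k=1}^{Y}\Big(1-\frac{k-1}{M}\Big)\ge \frac Y2 .$$
By Lemma 4.2, $\mathbf E[Y']\le\theta\,\mathbf E[\text{cost}]$. The success probability is thus at most $(2\theta/M)\,\mathbf E[\text{cost}]$. ∎

### 4.3 The Graph $H$

**Backward mazes.** Let $B_0$ be a single node that is both root and exit. To form $B_{s+1}$, take $B_s$ and identify its exit with the root of a new $\mathrm{In}(B_s)$. The only exit of $B_{s+1}$ is the exit of this fork. All arcs of $B_s$ point towards its root.

**Lemma 4.4.** *For $0\le s\le K$, the maze $B_s$ is $(2/M)^s$-hard and has at least $M^s$ and at most $O(M^s)$ nodes. Its exit has depth $(2^s-1)j$, and no node is deeper.*

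*Proof.* We use induction on $s$. The exit of $B_{s+1}$ is the exit of a sealed copy of $\mathrm{In}(B_s)$, so hardness follows from Lemmas 4.3 and 4.2. The sizes satisfy $M|B_s|\le|B_{s+1}|\le(M+1)|B_s|+2M$. The depth of the exit, which is also the largest depth, changes from $\delta$ to $2\delta+j$. ∎

The first copy of $B_s$ in $B_{s+1}$ is not needed for hardness. It provides the following *prefix property*: for $s<i$, the maze $B_i$ consists of a copy of $B_s$ with the same root, together with a tree hanging from the exit of that copy.

**Corridors.** Unrolling the recursion shows that $B_K$ is built around a chain of $2^K-1$ complete $b$-ary trees. In each of them, one leaf is the root of the next tree or, in the last tree, the exit. Each of the other $M-1$ leaves is the root of a *side maze*, which is a copy of some $B_i$ with $i<K$.

For $0\le s\le K$, the *corridor* $C_s$ is obtained from $B_K$ by cutting every side maze $B_i$ with $i>s$ down to its prefix $B_s$. The exits of these prefixes are the *stubs* of $C_s$. We call the exit of $B_K$ the *entrance* of the corridor and the root of $B_K$ its *top*. A directed path of $h$ arcs leads from the entrance to the top. We use three immediate facts.

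- $C_s$ has $O(M^{s+1})$ nodes.
- $C_{s+1}$ arises from $C_s$ by hanging trees from stubs, and all stubs of $C_{s+1}$ lie in these trees.
- $C_K=B_K$, and it has no stubs.

**Forward mazes.** We define mazes $F_0,\dots,F_K$. In $F_s$, a directed *main path* leads from the root to a leaf called the *end*, and it passes through $s$ copies of $C_s$. The exits of $F_s$ are the end and the stubs of these $s$ corridors.

The maze $F_0$ is a single node. We obtain $F_{s+1}$ as follows.

1. Take $\mathrm{Out}(F_s)$. The end of its special copy becomes the end of $F_{s+1}$.
2. In the special copy, extend each of the $s$ corridors on the main path from $C_s$ to $C_{s+1}$.
3. Identify the root of the fork with the top of a new copy of $C_{s+1}$. The entrance of this copy is the root of $F_{s+1}$.

**Lemma 4.5.** *For $0\le s\le K$, the maze $F_s$ is $(2/M)^s$-hard and has $O(M^{s+1})$ nodes. Its main path has $sW$ arcs.*

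*Proof.* We use induction on $s$. Inside $F_{s+1}$, consider the fork of Step 1 and the side mazes of the new corridor that were cut down to $B_{s+1}$. These mazes are node-disjoint. They are sealed, because Step 2 attaches trees only at exits of the fork. By Lemmas 4.3 and 4.4, each of them is $(2/M)^{s+1}$-hard.

Every path from the root of $F_{s+1}$ to an exit of $F_{s+1}$ contains an exit of one of these mazes. Lemma 4.2 now gives the hardness of $F_{s+1}$.

For the size, we have
$$|F_{s+1}|\le M|F_s|+2M+(s+1)|C_{s+1}|=O(M^{s+2}).$$
The main path grows by $h+m=W$ arcs. ∎

The only exit of $F_K$ is its end. Let $H$ consist of three copies of $F_K$ in cyclic order, where the end of each copy is identified with the root of the next.

The three main paths form a directed cycle $x_0,x_1,\dots,x_{3KW}=x_0$, where $x_0$ is the root of a copy. We call it the *spine*. For $t\in\mathbb Z_{3K}$, *stretch $t$* is the part of the spine from $x_{tW}$ to $x_{(t+1)W}$, and $e_t$ is the spine arc that enters $x_{tW}$.

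**Lemma 4.6.** *The graph $H$ has the following properties.*

1. *It has at least $M^K$ and at most $O(M^{K+1})$ nodes. Its only cycle is the spine. In-degrees are at most $b$ and out-degrees at most 2.*
2. *Every node has a level in $\{0,\dots,W-1\}$ such that each arc increases the level by one modulo $W$. The nodes $x_{tW}$ have level 0. Nodes of level less than $h$ have out-degree at most 1.*
3. *For every $t$ there are two node-disjoint sealed $(2/M)^K$-hard mazes in $H$, each with one exit, for which the following holds. After the two exits are deleted, stretch $t$ lies in a component $D_t$ that contains neither endpoint of $e_{t-1}$. A walk that starts on stretch $t$ can enter the two mazes only through their roots, until it reaches one of the exits.*

*Proof.* Part 1 follows from the construction and from Lemmas 4.4 and 4.5.

For part 2, a corridor node at depth $\delta$ below the top gets level $h-\delta$. A node at depth $\delta$ in one of the binary trees gets level $h+\delta \bmod W$. Only the inner nodes of the binary trees have two out-arcs.

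For part 3, the first maze is the corridor of stretch $t-1$. It is a copy of $B_K$ with root $x_{(t-1)W+h}$ and exit $x_{(t-1)W}$. Since $K\ge2$, one of the three copies of $F_K$ contains none of the stretches $t-2,t-1,t$. This copy is the second maze.

Going backwards from stretch $t$, the spine passes through the root and then the exit of the first maze. Going forwards, it passes through the root and then the exit of the second. The head of $e_{t-1}$ is the first exit. Its tail is an inner node of stretch $t-2$, which lies beyond both exits. ∎

## 5 The Lower Bound for Acyclic Orientations

In this section we prove the following lemma, and derive Theorem 1.1 and Corollary 1.2 from it.

**Lemma 5.1 (Hard inputs).** *For every integer $\beta\ge1$ and every $\varepsilon\in(0,1)$ there is a constant $\Delta$ with the following property. For every large $N$ there is a random 2-oriented graph $G$, on a fixed set of at most $N$ nodes, of arboricity at most 2 and maximum degree at most $\Delta$, for which the following holds.*

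*▷ Let the input be the disjoint union of $G$ and any fixed 2-oriented graph $G'$ of maximum degree at most $\Delta$, with uniformly random distinct identifiers from $[U]$. Let $\mathcal A$ be an LCA that answers edge requests with at most $N^{1-\varepsilon}$ queries. Suppose that $\mathcal A$ is a VOLUME algorithm or that $U\ge N^2$. Then the answers of $\mathcal A$ on $G$ form an acyclic orientation of out-degree at most $\beta$ with probability $o(1)$ as $N\to\infty$, uniformly in $G'$, $U$ and $\mathcal A$. ◁*

### 5.1 The Graph $G$

Let $A$ be an alphabet of $16\beta$ letters, and let $r=m/2$. For every arc $e$ of $H$ whose tail has level $W-1$, choose an independent uniformly random injection
$$\sigma_e:\{0,1\}^r\to A^W .$$

For a node $x$ of $H$ of level $i$, the nodes of $G$ *above* $x$ are the triples
$$(x,w,a)\qquad\text{with } w\in A^{2W-i}\text{ and } a\in\{0,1\}^{\min\{i,r\}} .$$
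The word $w$ is the queue. At level 0 the string $a$ is empty, and we omit it.

Let $e=(x,x')$ be an arc of $H$ whose tail has level $i$. Write a node above $x$ as $(x,\gamma w,a)$, where $\gamma\in A$ is the first letter of its queue. This node has the following out-arcs above $e$:
$$(x,\gamma w,a)\ \longrightarrow\
\begin{cases}
(x',w,a0)\ \text{ and }\ (x',w,a1) & \text{if } i<r,\\
(x',w,a) & \text{if } r\le i<W-1,\\
(x',\,w\,\sigma_e(a)) & \text{if } i=W-1 .
\end{cases}$$

Set $c=4\log_2(16\beta)+1$ and $\Delta=16\beta b+2$.

**Lemma 5.2.** *The graph $G$ is 2-oriented and has arboricity at most 2 and maximum degree at most $\Delta$. It has at least $M^K$ and at most $O(M^{K+c+1})$ nodes. For large $M$, at most $M^c$ arcs lie above any one stretch.*

*Proof.* Out-arcs are doubled only at levels below $r<h$, where $H$ has out-degree at most 1. So $G$ has out-degree at most 2. Since $\sigma_e$ is injective, a node has at most $|A|$ in-arcs above each arc of $H$. This gives the degree bound.

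At most $|A|^{4m}2^{r}=M^{c-1/2}$ nodes lie above any node of $H$. Together with Lemma 4.6 and $2W\le\sqrt M$, this gives the counts.

Finally, let $S$ be a nonempty node set. If some node has no out-arc in $G[S]$, then $S$ spans at most $2|S|-2$ edges. Otherwise $G[S]$ contains a directed cycle. Its projection to $H$ goes around the whole spine, so it contains at least two nodes of level $r$. These nodes have out-degree 1, and again $S$ spans at most $2|S|-2$ edges. ∎

We now fix $K=\lceil(2c+2)/\varepsilon\rceil$ and take the largest $j$ for which $G$ has at most $N$ nodes. Increasing $j$ by one multiplies $M$ by the constant $b$. Hence
$$M^K\le N=O(M^{K+c+1})\qquad\text{and}\qquad N^{1-\varepsilon}=O(M^{K-c-1}). \tag{1}$$

### 5.2 Finding a Directed Cycle

*Proof of Lemma 5.1.* Call an arc *kept* if $\mathcal A$ outputs its given direction. Let $\Sigma_t\subseteq A^W$ be the image of $\sigma_{e_t}$. It is a uniformly random set of $\sqrt M$ words. Define
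$$Z_t=\{(x_{tW},\,yy') : y\in\Sigma_{t-1},\ y'\in\Sigma_t\},$$
so that $|Z_t|=M$. We show for each $t$ that the following statement fails with probability $O(1/M)$.

> $(\ast)$ If the output has out-degree at most $\beta$ on $G$, then every node of $Z_{t+1}$ is reached from some node of $Z_t$ by a directed path of $W$ kept arcs.

This suffices. There are only $3K$ values of $t$, so $(\ast)$ holds for all of them with probability $1-O(1/M)$. In that case an output of out-degree at most $\beta$ contains arbitrarily long directed walks, and hence a directed cycle.

*A tree below each node of $Z_{t+1}$.* Let $z=(x_{(t+1)W},yy')\in Z_{t+1}$. Then $y\in\Sigma_t$, and $y'=\sigma_{e_{t+1}}(a)$ for some $a\in\{0,1\}^r$. Let $a_i$ be the prefix of $a$ of length $\min\{i,r\}$, and consider the nodes
$$(x_{tW+i},\ wy,\ a_i)\qquad\text{for } 0\le i<W\text{ and } w\in A^{W-i}.$$
Together with $z$, they form a complete $16\beta$-ary tree of depth $W$ that is directed towards $z$. All its arcs lie above stretch $t$. Its leaves are the nodes $(x_{tW},wy)$ with $w\in A^W$. Such a leaf belongs to $Z_t$ exactly when $w\in\Sigma_{t-1}$.

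Let $Y_z\subseteq A^W$ be the set of words whose leaf is joined to $z$ by kept arcs of this tree. If the output has out-degree at most $\beta$, then every inner node keeps at least $15\beta$ of the arcs from its children. In that case
$$\frac{|Y_z|}{|A|^W}\ \ge\ \Big(\frac{15}{16}\Big)^{2m}\ \ge\ M^{-1/4}. \tag{2}$$
So $(\ast)$ can fail only if some $Y_z$ satisfies (2) and is disjoint from $\Sigma_{t-1}$.

*The algorithm does not see $\Sigma_{t-1}$.* Lemma 5.3 below gives a procedure that finds the answers on all arcs above stretch $t$ without depending on $\sigma_{e_{t-1}}$. It aborts with probability $O(1/M)$.

Fix all randomness except $\sigma_{e_{t-1}}$, and suppose that the procedure does not abort. Then $Z_{t+1}$ and all sets $Y_z$ are determined, while $\Sigma_{t-1}$ is still uniform. It misses a given set satisfying (2) with probability at most
$$(1-M^{-1/4})^{\sqrt M}\le\exp(-M^{1/4}).$$
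Therefore $(\ast)$ fails with probability at most $O(1/M)+M\exp(-M^{1/4})=O(1/M)$. ∎

It remains to supply the procedure used in the last step.

**Lemma 5.3 (Hidden words).** *In the setting of Lemma 5.1, fix $t$. There is a procedure that either aborts or returns the answers of $\mathcal A$ on all arcs above stretch $t$. Its outcome does not depend on $\sigma_{e_{t-1}}$, and it aborts with probability $O(1/M)$.*

*Proof.* Run $\mathcal A$ on the arcs above stretch $t$, one after another. By Lemma 5.2 and (1), there are at most $M^c\le M^{K-1}$ requests and at most $Q=O(M^{K-1})$ queries in total.

Call an identifier *known* if it belongs to an endpoint of a requested arc, has occurred in an answer, or has been queried before. Take the two mazes and the component $D_t$ from Lemma 4.6. The procedure aborts instead of answering a query if

- (a) the identifier is not known and belongs to a node of $G$, or
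- (b) the identifier is known and belongs to a node above one of the two exits.

*Independence.* By induction on the queries, every known node of $G$ lies above $D_t$ or above one of the two exits. Hence every node of $G$ whose adjacency list is returned lies above $D_t$. The map $\sigma_{e_{t-1}}$ affects only the lists of nodes above the endpoints of $e_{t-1}$, and these endpoints are not in $D_t$. It does not affect the requests, the node set or the identifiers. So it has no influence on the outcome.

*Aborts of type (a).* These never occur for a VOLUME algorithm. Otherwise $U\ge N^2$, and at any time only $O(M^{K-1})\le U/2$ identifiers are known. Given the history, the other identifiers are exchangeable. Each of them therefore belongs to $G$ with probability at most $2N/U\le2/N$. By (1), the total probability is at most $2Q/N=O(1/M)$.

*Aborts of type (b).* Give $H$ random ports. We simulate the procedure by an explorer that knows $G'$ and all of $H$ outside the two mazes, and that begins by visiting their roots. Whenever a node above a node $x$ of $H$ is queried, the explorer visits all neighbors of $x$.

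The explorer knows the level of every visited node from the directions of the arcs that it has followed. It draws $\sigma_e$ when it first meets the arc $e$, and it draws identifiers when they are first needed. This is enough to write down the requested adjacency list. If an unknown identifier is queried, the explorer draws its owner from the conditional distribution, and gives up if the owner is a node of $G$.

The maps $\sigma_e$ are independent and identically distributed, and the identifiers are a uniform injection on a node set of known size. None of these draws therefore requires knowing where in a maze a visited node lies. The simulation has the correct distribution until the explorer visits an exit.

An abort of type (b) can happen only after such a visit. The explorer visits $O(Q)$ nodes of the mazes. By Lemmas 4.2 and 4.6, it visits an exit with probability at most $(2/M)^K\cdot O(Q)=O(1/M)$. ∎

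### 5.3 Complete and Partial Solutions

*Proof of Theorem 1.1.* Let $N=n$ for a VOLUME algorithm and $N=\min\{n,\sqrt U\}$ otherwise. Apply Lemma 5.1, where $G'$ consists of enough isolated nodes to bring the total to $n$. An algorithm with at most $N^{1-\varepsilon}$ queries succeeds on this random input with probability $o(1)$. It therefore cannot succeed with probability $1/2$ on every input. ∎

*Proof of Corollary 1.2.* Apply Lemma 5.1 with $\varepsilon/3$ in place of $\varepsilon$ and with $N=(2q)^{1/(1-\varepsilon/3)}$. Then $N=O(q^{1+\varepsilon/2})$, so $N^2\le q^3\le U$ for large $q$. The input consists of $\lfloor n/N\rfloor$ independent copies of $G$ and of isolated nodes, with random identifiers.

Direct every edge towards the endpoint with the larger pair (layer, identifier). This takes $2q=N^{1-\varepsilon/3}$ queries per edge. If the partial partition is valid and is finite on some copy, then this copy receives an acyclic orientation of out-degree at most $\beta$.

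For any fixed copy, that event has probability $o(1)$, by Lemma 5.1 applied after conditioning on the other copies. So each copy contains a node of layer $\infty$ with probability at least $1/2-o(1)$. For large $q$, the expected number of such nodes is at least $\lfloor n/N\rfloor/3\ge n/q^{1+\varepsilon}$. Some fixed input attains at least this average. ∎

## 6 $\beta$-partitions with Arbitrary Queries

We now prove Theorem 1.3. The algorithm queries random identifiers, which a VOLUME algorithm cannot do. We include the analysis of the estimator of [ABC+07, LBG16, WWWY24] in the form that we need.

*Proof of Theorem 1.3.* Let $f(v)$ be the sum, over all directed walks that end in $v$, of $(2d)^{-\text{length}}$. There are at most $nd^i$ walks of length $i$, so $1\le f(v)\le2n$. Moreover,
$$f(v)=1+\frac1{2d}\sum_{u\to v}f(u). \tag{3}$$

*From estimates to layers.* Suppose that every node $v$ has an estimate $\hat f(v)\in[\frac23f(v),\frac43f(v)]$. Put $\ell(v)=\lfloor\log_2(\frac32\hat f(v))\rfloor$, which lies between $0$ and $\log_2(4n)$. If $\ell(u)\ge\ell(v)$, then $f(u)>f(v)/4$. By (3), fewer than $8d$ in-neighbors of $v$ have this property. Since $v$ has at most $d$ out-neighbors, $\ell$ is a $9d$-partition.

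*Backward phase.* To estimate $f(v)$, maintain a number $p\ge0$ and weights $\rho(u)\ge0$ such that
$$f(v)=p+\sum_u\rho(u)f(u).$$
Initially $p=0$, $\rho(v)=1$, and all other weights are 0. A *push* at $u$ adds $\rho(u)$ to $p$, adds $\rho(u)/(2d)$ to the weight of each in-neighbor of $u$, and sets $\rho(u)$ to 0. It costs one query, and it preserves the identity by (3).

Perform $k=\lceil\sqrt{U\ln n}\rceil$ pushes, each at a node of largest weight. Keep the state $(p,\rho)$ in which the largest weight was smallest. The $k$ pushed weights sum to at most $f(v)$, so in this state $\max_u\rho(u)\le f(v)/k$.

*Forward phase.* Draw a sample as follows. Query a uniformly random identifier, and return 0 if it belongs to no node. Otherwise start at its node and repeat this step:

- With probability $1/2$, stop at the current node $u$ and return $2U\rho(u)$.
- Otherwise choose $i\in[d]$ uniformly and follow the $i$th out-arc. If there is none, return 0.

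The walk stops at $u$ with probability $f(u)/(2U)$. So a sample has mean $f(v)-p\le f(v)$ and lies in $[0,\,2Uf(v)/k]$.

Let $\hat f(v)$ be $p$ plus the average of $Ck$ independent samples, where $C$ is a large constant. By Bernstein's inequality, the error exceeds $f(v)/3$ with probability at most $2\exp(-\Omega(Ck^2/U))\le n^{-3}$. The walks take more than $4Ck$ steps in total with probability at most $n^{-3}$, and in that case we stop and answer arbitrarily.

Each node uses its own part of the shared random string, so repeated requests get the same answer. A request takes $O(k)$ queries, and a union bound over the nodes completes the proof. ∎
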